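\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{\mathsf{T}}

\title{Adaptive Privacy Budgeting via a Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the privacy filters of Liang and Yi for generalized differential privacy. An analyst queries $n$ users whose data lie in a metric space, and chooses the queries, their privacy costs and the time to stop from the replies seen so far. The main theorem says that a user who never spends more than $B$ in total has concentrated geo-privacy with parameter $B$. Earlier proofs of this statement and of its R\'enyi analogue carry a bound from round to round, by a supermartingale or by a recursion on the remaining budget. In this paper, we instead bound the R\'enyi integrand pointwise by a constant multiple of a probability density, and integrate once. The same inequality gives the filter for approximate geo-privacy with its original constants, and it extends to interactions that never end.
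\end{abstract}

\section{Introduction}
Differential Privacy (DP) \cite{DMNS06} limits how well an observer can tell two neighboring inputs apart from the output of an algorithm. Geo-Privacy (GP) \cite{CABP13} lets this limit grow with the distance between the inputs in a chosen metric. Concentrated Geo-Privacy (CGP) \cite{LY23} does the same for concentrated DP \cite{BS16}, and is the natural notion for Gaussian noise.

Under both GP and CGP, privacy parameters that are fixed in advance add up under composition. Adaptive budgeting needs more, because the amount spent on a query then depends on earlier answers. A \textit{privacy filter} \cite{RRUV16} is a rule that accepts or refuses each query so that the whole interaction meets a guarantee announced at the start. The budgeting framework of Liang and Yi \cite{LY26} rests on their Theorem~4.4, which states that the obvious rule, to accept while the costs sum to at most $B$, is a filter for CGP.

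For pure GP the corresponding statement is easy. Each step gives a pointwise inequality between densities, and one multiplies these inequalities at a fixed transcript, where the costs are just numbers. For CGP each step bounds an integral instead, and the bound depends on the variables of the earlier integrals. This suggests a question: \textit{Can the CGP filter also be proved by multiplying pointwise inequalities?}

It can. For densities $p,q$, the bound $\int p^\alpha q^{1-\alpha}\le K$ holds exactly when
\[
p^\alpha q^{1-\alpha}\le K g\qquad\text{for some probability density } g,
\]
as one sees by normalizing the left side. Inequalities of this form can be multiplied, and the product of the $g$'s is again a density, however adaptively they were chosen. From this observation we obtain:
\begin{enumerate}
\item A proof of the CGP filter theorem in one displayed line (Theorem~\ref{thm:cgp}). It covers every metric, any number of users, and randomized analysts who stop when they wish.
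\item The filter for approximate GP \cite[Theorem~4.5]{LY26}, by applying the AM--GM inequality to that line (Theorem~\ref{thm:approx}). No conversion theorem is quoted.
\item The same guarantees for the entire infinite transcript (Theorem~\ref{thm:infinite}).
\end{enumerate}
Our contribution is the proof; the filters and their guarantees are those of \cite{LY26}. Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:filters} contains the full proof of the main theorem. Two routine arguments, needed only for items 2 and 3, are in Appendix~\ref{app:proofs}.

\section{Related Work}
\label{sec:related}
Privacy filters are due to Rogers, Roth, Ullman and Vadhan \cite{RRUV16}. The closest result to the CGP filter is the R\'enyi filter of Feldman and Zrnic \cite{FZ21}, who show that a discounted power of the likelihood ratio is a supermartingale. Whitehouse, Ramdas, Rogers and Wu \cite{WRRW23} combine such a supermartingale with optional stopping. The proof in \cite{LY26} follows this route, with one stopping time for the analyst and one for the user.

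Proofs without martingales are also known. L\'ecuyer \cite{Lec21} bounds the nested R\'enyi integrals from the inside out, keeping each below a function of the unspent budget. Haney et al.\ \cite{HST23}, who treat the more general concurrent setting, split off the first query and induct on the remaining interaction with a smaller budget. Regehr et al.\ \cite{RHL26} develop a recursion of this kind into a Bellman equation and a general theory of residue filters. In our setting these arguments are short as well. Each of them, like the martingale proofs, needs an auxiliary claim about partial interactions and a step showing that the claim survives one more round. Our proof needs neither. The only integral over several rounds that it evaluates is the total mass of a transcript distribution, which all of these proofs already take to be one.

The ingredients we use are classical. The density proportional to $p^\alpha q^{1-\alpha}$ is the tilted distribution of hypothesis testing \cite{Che52,vEH14}. Tilting step by step is the discrete-time form of the multiplicative decompositions and geometric mean measures in the theory of Hellinger processes \cite{JS03,DSV98}, and it appears in recent work on sequential testing \cite{Bal26}. It is also related to the proof in \cite{FZ21}: the ratio $g/q$ of Section~\ref{sec:cgp} is their process, with the exact normalizing constants in place of upper bounds on them. Reading $g$ as a transcript density is what removes the need to analyze that process. We have not seen privacy filters proved in this way. Lyu \cite{Lyu22} uses a different dual description of R\'enyi divergence, based on H\"older's inequality, for concurrent composition. Our AM--GM step is a form of the conversion to approximate DP given by Canonne, Kamath and Steinke \cite{CKS20}.

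\section{Preliminaries}
\label{sec:prelim}
\subsection{Definitions and Notation}
Let $(U,\dist)$ be a metric space and let $\Lambda\in(0,\infty]$. We write $x\sim_\Lambda x'$ when $\dist(x,x')\le\Lambda$. For distributions $P,Q$ with densities (pdf's) $p,q$, and for $\alpha>1$, the R\'enyi divergence is
\[
D_\alpha(P\|Q):=\frac{1}{\alpha-1}\log\int p^\alpha q^{1-\alpha}.
\]
The integrand is $0$ where $p=0$, and $\infty$ where $p>0=q$.

\begin{definition}[Geo-Privacy \cite{CABP13,LY23}]
A randomized algorithm $M$ on $U$ is $(\varepsilon,\delta,\Lambda)$-GP if
$\Pr[M(x)\in S]\le e^{\varepsilon\dist(x,x')}\Pr[M(x')\in S]+\delta$
for all $x\sim_\Lambda x'$ and all events $S$.
\end{definition}

\begin{definition}[Concentrated Geo-Privacy \cite{LY23,LY26}]
$M$ is $(\rho,\Lambda)$-CGP if
$D_\alpha(M(x)\|M(x'))\le\alpha\rho\dist(x,x')^2$
for all $x\sim_\Lambda x'$ and all $\alpha>1$.
\end{definition}

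The \textit{GP cost} $\mathcal E_\Lambda(M)$ is the least $\varepsilon\in[0,\infty]$ for which $M$ is $(\varepsilon,0,\Lambda)$-GP. The \textit{CGP cost} $\mathcal R_\Lambda(M)$ is the least $\rho\in[0,\infty]$ for which $M$ is $(\rho,\Lambda)$-CGP.

\subsection{The Protocol}
We recall the interaction of \cite[Algorithms~1 and~2]{LY26}. It is specified by one of the two costs and by a filter, which is a set $F$ of permitted totals. Each of $n$ users holds a point of $U$. In every round the analyst tosses coins. From the coins and all earlier replies, the analyst either stops or picks an algorithm $M$ and a set of users to send it to.

A user holding $x$ who has not yet halted computes the cost $R$ of $M$. If $R=0$, the reply is $(\mathrm{CONT},\mathrm{NULL})$. If $R>0$ and the user's earlier charges plus $R$ lie in $F$, the user is charged $R$ and replies $(\mathrm{CONT},M(x))$, using fresh randomness. Otherwise the user halts, and replies $(\mathrm{HALT},\mathrm{NULL})$ to this and every later query. The \textit{additive filter} with budget $B\ge0$ is $F_B:=[0,B]$.

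All coins and replies take values in standard Borel spaces, and all choices and costs are measurable functions of the past.

\section{Privacy Filters for GP}
\label{sec:filters}
We first write the interaction as a single sequence, and then treat the three notions of privacy in turn.

\subsection{Transcripts, Charges and Densities}
Fix a user $i$, the data of the other users, and the analyst's strategy. List the coin tosses and the individual replies in order as $z_1,z_2,\dots$, with $n+1$ entries per round. Users who are not asked contribute $\mathrm{NULL}$, and all entries after the analyst stops are $\mathrm{NULL}$. Let $\T_t(x):=(z_1,\dots,z_t)$ be the transcript when user $i$ holds $x$. It has the following property.
\begin{quote}
(P)\quad The prefix $z_{<j}$ alone determines an algorithm $A_j$ and a charge $r_j\in[0,\infty)$ such that $A_j$ has cost at most $r_j$, and $z_j$ is a fresh sample of $A_j(x)$.
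\end{quote}
Indeed, the prefix determines the current query and whether user $i$ is charged for it. For a charged reply of user $i$, take $A_j=(\mathrm{CONT},M(\cdot))$ and $r_j=R$. Given the prefix, any other entry has a law that does not involve $x$, and we take $r_j=0$. Thus coins, other users, refusals and stopping need no further attention. The filter $F_B$ ensures that
\begin{equation}
\label{eqn:budget}
r_1+\dots+r_t\le B\qquad\text{for every $t$ and every transcript.}
\end{equation}

For a pair $x\sim_\Lambda x'$, put $\Delta:=\dist(x,x')$, and let $p_j(z_j\mid z_{<j})$ and $q_j(z_j\mid z_{<j})$ be the pdf's of $A_j(x)$ and $A_j(x')$.\footnote{Densities are assumed in \cite{LY26}. This loses nothing: on standard Borel spaces, two kernels have jointly measurable densities with respect to their average. Since $A_j$ has finite cost, the set $\{p_j>0=q_j\}$ is null, and we set $p_j=0$ on it. Inequalities between densities are understood almost everywhere.} The pdf's of $\T_t(x)$ and $\T_t(x')$ are $p:=p_1\cdots p_t$ and $q:=q_1\cdots q_t$, by the usual product rule:

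\begin{fact}
\label{ft:product}
If $f_j(\cdot\mid z_{<j})$ is a pdf for every $j\le t$ and every prefix, then $f_1\cdots f_t$ is a pdf, namely that of the sequence obtained by drawing each $z_j$ from $f_j(\cdot\mid z_{<j})$.
\end{fact}

We prove all guarantees for the full transcript. The local view of user $i$, for which \cite{LY26} states them, is a function of the transcript and inherits them. For GP this is immediate, and for CGP it holds because applying a function cannot increase $D_\alpha$ \cite{vEH14}.

\subsection{Filtering via Pointwise Inequalities}
\subsubsection{Filters for pure GP}
We recall the standard argument \cite{RRUV16,LY26}, since the proof for CGP will imitate it.

\begin{theorem}
\label{thm:pure}
With cost $\mathcal E_\Lambda$ and filter $F_B$, the transcript $\T_t$ is $(B,0,\Lambda)$-GP for every $t$.
\end{theorem}
\begin{proof}
By (P), $p_j\le e^{\Delta r_j}q_j$. Multiplying and using \eqref{eqn:budget} gives $p\le e^{\Delta B}q$. Integrate over $S$.
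\end{proof}

\subsubsection{Filters for CGP}
\label{sec:cgp}
The following is the main theorem, Theorem~4.4 of \cite{LY26}.

\begin{theorem}
\label{thm:cgp}
Let $B\ge0$ and $\Lambda\in(0,\infty]$. With cost $\mathcal R_\Lambda$ and filter $F_B$, the transcript $\T_t$ is $(B,\Lambda)$-CGP for every analyst, every user and every $t$.
\end{theorem}
\begin{proof}
Fix $x\sim_\Lambda x'$ and $\alpha>1$, and put $\kappa:=\alpha(\alpha-1)\Delta^2$. For each prefix $z_{<j}$, let $N_j:=\int p_j^\alpha q_j^{1-\alpha}\,dz_j$. By (P), $0<N_j\le e^{\kappa r_j}$. Each $g_j:=p_j^\alpha q_j^{1-\alpha}/N_j$ is a pdf in $z_j$, so $g:=g_1\cdots g_t$ is a pdf by Fact~\ref{ft:product}. At every transcript, \eqref{eqn:budget} gives
\begin{equation}
\label{eqn:key}
p^\alpha q^{1-\alpha}\;=\;N_1\cdots N_t\; g\;\le\; e^{\kappa(r_1+\dots+r_t)}\,g\;\le\; e^{\kappa B}g .
\end{equation}
Hence $\int p^\alpha q^{1-\alpha}\le e^{\kappa B}$, that is, $D_\alpha(\T_t(x)\|\T_t(x'))\le\alpha B\Delta^2$.
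\end{proof}

Only (P) and \eqref{eqn:budget} were used, so we also get the composition theorem \cite[Theorem~4.3]{LY26}.

\begin{corollary}
If the CGP costs of adaptively chosen algorithms $M_1,\dots,M_t$ sum to at most $B$, almost surely on every input, then their composition is $(B,\Lambda)$-CGP.
\end{corollary}
\begin{proof}
Replace any algorithm that would take the sum above $B$ by a constant algorithm. This changes no output distribution, and now (P) and \eqref{eqn:budget} hold.
\end{proof}

\begin{remark}
The density $g$ describes the same analyst talking to an imaginary user who answers according to $g_j$. For example, let $U$ be Euclidean and let every query be a Gaussian mechanism $x\mapsto x+\mathcal N(0,\frac{1}{2r_j}I)$. Completing the square shows that $N_j=e^{\kappa r_j}$, and that the imaginary user is an ordinary user located at $\alpha x+(1-\alpha)x'$. If the analyst always spends exactly $B$ by time $t$, then \eqref{eqn:key} is an equality, so the theorem is tight.
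\end{remark}

\begin{remark}
Property (P) asks only that the charge be an upper bound on the cost. Suppose $U$ is a product of spaces $(U_l,\dist_l)$ with the maximum metric, as in the budgeting framework of \cite[Section~5]{LY26}. Since $\dist_l\le\dist$, a query that reads only component $l$ may be charged its cost in $U_l$.
\end{remark}

\subsubsection{Filters for approximate GP}
Suppose that (P) holds for the CGP cost and that the charges always sum to at most $\rho$. Then \eqref{eqn:key} reads $p^\alpha q^{1-\alpha}\le Kg$ with $K:=e^{\kappa\rho}$. For every $u>0$, the weighted AM--GM inequality gives
\[
p\;\le\;(uq)^{1-1/\alpha}\,(Ku^{1-\alpha}g)^{1/\alpha}\;\le\;\Big(1-\frac1\alpha\Big)uq+\frac{Ku^{1-\alpha}}{\alpha}\,g .
\]
So the distributions $P,Q,G$ with pdf's $p,q,g$ satisfy, for every event $S$,
\begin{equation}
\label{eqn:linear}
P(S)\;\le\;\Big(1-\frac1\alpha\Big)u\,Q(S)+\frac{Ku^{1-\alpha}}{\alpha}\,G(S).
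\end{equation}

\begin{lemma}
\label{lm:approx}
In this situation, if $\varepsilon>\rho\Delta>0$, then for every event $S$,
\[
P(S)\le e^{\varepsilon\Delta}Q(S)+\frac{2\rho\Delta}{\varepsilon+\rho\Delta}\exp\Big(-\frac{(\varepsilon-\rho\Delta)^2}{4\rho}\Big).
\]
\end{lemma}
\begin{proof}
In \eqref{eqn:linear}, take $u=e^{\varepsilon\Delta}$ and $\alpha=\frac{\varepsilon+\rho\Delta}{2\rho\Delta}>1$, and use $G(S)\le1$. For these values,
$\log(Ku^{1-\alpha})=(\alpha-1)\Delta\,(\alpha\rho\Delta-\varepsilon)=-(\varepsilon-\rho\Delta)^2/(4\rho)$.
\end{proof}

Fix $\delta\in(0,1)$, $B>0$ and $\Lambda<\infty$. Taking $\rho=B$ in the lemma shows that the additive filter is $(B\Lambda+2\sqrt{B\log(1/\delta)},\,\delta,\Lambda)$-GP. Liang and Yi also give a filter with sharper constants. For $s\in I:=(1,2/\delta-1]$, let
\[
\gamma(s):=\frac{2s}{s-1}\sqrt{\log\frac{2}{(s+1)\delta}},
\qquad
F_B^{\delta,\Lambda}:=\Big\{\rho\ge0:\ \min_{s\in I}\,\max\big(\gamma(s)\sqrt\rho,\ s\Lambda\rho\big)\le B\Big\}.
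\]
Here $I$ is the set of all $s>1$ for which $\gamma(s)$ is real. The excluded parameter values are trivial: if $B=0$ or $\Lambda=\infty$ then no positive total is permitted, and if $\delta\ge1$ then the guarantee is vacuous.

\begin{theorem}
\label{thm:approx}
With cost $\mathcal R_\Lambda$ and filter $F_B^{\delta,\Lambda}$, the transcript $\T_t$ is $(B,\delta,\Lambda)$-GP for every $t$.
\end{theorem}
The proof applies Lemma~\ref{lm:approx} to the largest permitted total; see Appendix~\ref{app:approx}.

\subsection{Interactions of Unbounded Length}
As in \cite{LY26}, the bounds above hold for every finite $t$, with no limit on the number of rounds. Because \eqref{eqn:linear} is linear in the three distributions, they also hold for the whole sequence $\T_\infty(x):=(z_1,z_2,\dots)$, even if the analyst never stops.

\begin{theorem}
\label{thm:infinite}
Theorems~\ref{thm:pure}, \ref{thm:cgp} and \ref{thm:approx} hold for $t=\infty$.
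\end{theorem}
The CGP case could also be deduced from the continuity of $D_\alpha$ along increasing $\sigma$-algebras \cite{vEH14}. Appendix~\ref{app:infinite} gives a direct proof of all three cases.

\begin{thebibliography}{WRRW23}
\bibitem[Bal26]{Bal26} A.~Balsubramani. Information on trajectories: martingales and random times. arXiv:2608.20337, 2026.

\bibitem[BS16]{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \textit{TCC}, 2016.

\bibitem[CABP13]{CABP13} K.~Chatzikokolakis, M.~E. Andr\'es, N.~E. Bordenabe, and C.~Palamidessi. Broadening the scope of differential privacy using metrics. In \textit{PETS}, 2013.

\bibitem[Che52]{Che52} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \textit{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem[CKS20]{CKS20} C.~L. Canonne, G.~Kamath, and T.~Steinke. The discrete Gaussian for differential privacy. In \textit{NeurIPS}, 2020.

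\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \textit{TCC}, 2006.

\bibitem[DSV98]{DSV98} K.~Dzhaparidze, P.~Spreij, and E.~Valkeila. On a posterior information process for parametric families of experiments. CWI Report PNA-R9818, 1998.

\bibitem[FZ21]{FZ21} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. In \textit{NeurIPS}, 2021. arXiv:2008.11193.

\bibitem[HST$^+$23]{HST23} S.~Haney, M.~Shoemate, G.~Tian, S.~Vadhan, A.~Vyrros, V.~Xu, and W.~Zhang. Concurrent composition for interactive differential privacy with adaptive privacy-loss parameters. In \textit{CCS}, 2023. arXiv:2309.05901.

\bibitem[JS03]{JS03} J.~Jacod and A.~N. Shiryaev. \textit{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

\bibitem[L\'ec21]{Lec21} M.~L\'ecuyer. Practical privacy filters and odometers with R\'enyi differential privacy and applications to differentially private deep learning. arXiv:2103.01379, 2021.

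\bibitem[LY23]{LY23} Y.~Liang and K.~Yi. Concentrated geo-privacy. In \textit{CCS}, 2023.

\bibitem[LY26]{LY26} Y.~Liang and K.~Yi. Adaptive privacy budgeting. arXiv:2601.10866, 2026.

\bibitem[Lyu22]{Lyu22} X.~Lyu. Composition theorems for interactive differential privacy. In \textit{NeurIPS}, 2022. arXiv:2207.09397.

\bibitem[RHL$^+$26]{RHL26} M.~Regehr, B.~Hu, E.~Leeman, P.~Manurangsi, P.~Tholoniat, and M.~L\'ecuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

\bibitem[RRUV16]{RRUV16} R.~Rogers, A.~Roth, J.~Ullman, and S.~Vadhan. Privacy odometers and filters: Pay-as-you-go composition. In \textit{NeurIPS}, 2016.

\bibitem[vEH14]{vEH14} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \textit{IEEE Transactions on Information Theory}, 60(7):3797--3820, 2014.

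\bibitem[WRRW23]{WRRW23} J.~Whitehouse, A.~Ramdas, R.~Rogers, and Z.~S. Wu. Fully adaptive composition in differential privacy. In \textit{ICML}, 2023. arXiv:2203.05481.
\end{thebibliography}

\appendix
\section{Missing proofs}
\label{app:proofs}
\subsection{Proof for Theorem~\ref{thm:approx}}
\label{app:approx}
\begin{proof}
A total is permitted exactly when it is at most
\[
\psi(s):=1\big/\max\big(\gamma(s)^2/B^2,\ s\Lambda/B\big)
\]
for some $s\in I$. The function $\psi$ is positive and continuous on $I$, and tends to $0$ as $s\to1$. Let $s$ be a point where it attains its maximum, and let $\rho:=\psi(s)$. Neither number depends on the transcript, and the charges always sum to at most $\rho$.

Let $x\sim_\Lambda x'$; we may assume $\Delta>0$. We have $\rho\Delta\le\rho\Lambda\le B/s<B$ and $B^2/\rho\ge\gamma(s)^2$. Therefore
\[
\frac{2\rho\Delta}{B+\rho\Delta}\le\frac{2}{s+1},
\qquad
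\frac{(B-\rho\Delta)^2}{4\rho}\ge\frac{\gamma(s)^2}{4}\Big(1-\frac1s\Big)^2=\log\frac{2}{(s+1)\delta}.
\]
Lemma~\ref{lm:approx} with $\varepsilon=B$ now gives $P(S)\le e^{B\Delta}Q(S)+\delta$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:infinite}}
\label{app:infinite}
\begin{proof}
The conditional pdf's $p_j,q_j,g_j$ do not depend on $t$. Sampling from them indefinitely defines distributions $P,Q,G$ on infinite sequences (the Ionescu-Tulcea construction). Fix $u>0$. Inequality \eqref{eqn:linear} holds on the algebra of events that depend on finitely many entries. The events for which it holds are closed under increasing unions and decreasing intersections. By the monotone class theorem, it holds for all events. Theorem~\ref{thm:approx} was derived from \eqref{eqn:linear} alone, so it holds for $t=\infty$. The same argument applied to $P(S)\le e^{\Delta B}Q(S)$ extends Theorem~\ref{thm:pure}.

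For Theorem~\ref{thm:cgp}, take $K=e^{\kappa B}$, and now let $p,q,g$ be the densities of $P,Q,G$ with respect to $P+Q+G$. Since \eqref{eqn:linear} holds for all events, outside one null set we have
\[
\alpha p\le(\alpha-1)uq+Ku^{1-\alpha}g
\]
for all rational $u>0$, and by continuity for all $u>0$. Where $q=0$, letting $u\to\infty$ gives $p=0$. Where $p,q>0$, taking $u=p/q$ gives $p^\alpha q^{1-\alpha}\le Kg$. Where $p=0$, this last inequality is trivial. Integrating it gives $D_\alpha(P\|Q)\le\alpha B\Delta^2$.
\end{proof}

\end{document}
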